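\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On clustering financial time series: exact thresholds for recovering correlation blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact thresholds for recovering correlation blocks}
\institute{}
\maketitle

\begin{abstract}
Marti, Nielsen, Donnat and Andler showed that linkage algorithms run on Kendall's tau recover a hierarchy of correlation blocks among $N$ variables with an elliptical copula from about $64\log N/\Delta^2$ observations, where $\Delta$ is the contrast between levels. We replace this sufficient condition by exact thresholds. In the same model, we find the worst-case sample size of Single and Average Linkage for every $\Delta$. As $\Delta\to0$, the constant $64$ becomes $\frac43(6+4\sqrt2)$ for these two algorithms and $64/3$ for Complete Linkage. No procedure can go below $6+4\sqrt2$, and Single and Average Linkage attain this minimax constant with a clipped rank correlation. We then determine the weak-correlation asymptotics of the two-block experiment of these authors, which they left open. There the constants are $6-4\sqrt2$ for Single Linkage and $1/8$ for Average Linkage.

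\medskip\noindent\textbf{Keywords:} hierarchical clustering; financial time series; exact recovery; minimax threshold; elliptical copula; Average Linkage
\end{abstract}

\section{Window length for financial clustering}

Hierarchical clustering is a standard tool for extracting structure from the correlations of asset returns \cite{mantegna}. Correlations drift, so one would like to estimate them from few dates. Marti, Nielsen, Donnat and Andler \cite{source} gave the following guarantee. Suppose that $N$ returns have an elliptical copula and that their Kendall correlations form nested blocks, with a contrast $\Delta$ between successive levels. Given $T$ independent observations, any space-conserving linkage algorithm misses the hierarchy with probability at most
\begin{equation}\label{old}
2N^2e^{-T\Delta^2/32}.
\end{equation}
This leaves three questions, of which the last two are raised in \cite{companion,source}:
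\begin{enumerate}[(i)]
\item How many dates are really needed, by these algorithms and by the best possible procedure?
\item Do the space-conserving algorithms differ, as simulations suggest?
\item In the two-block experiment of \cite{source}, how do the curves of equal success probability (the isoquants) behave when the correlation tends to zero?
\end{enumerate}

Section~\ref{sec:worst} answers (i) and (ii) in the worst case over the model of \cite{source}, with no assumption on the number, sizes or homogeneity of the blocks. Table~\ref{tab} gives the constants for weak contrasts. The upper bounds are non-asymptotic. For the dimensions $N=560$, $T=2500$ of the dataset in \cite{source} and $\Delta=0.3$, the bound \eqref{old} exceeds $500$, while Theorem~\ref{upper} gives $2.2\cdot10^{-4}$. Section~\ref{sec:iso} answers (iii) for Gaussian data, and shows that Average Linkage is strictly better than Single Linkage in that experiment.

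\begin{table}
\centering
\caption{Worst-case sample size $T\sim\kappa\log N/\Delta^2$ as $N\to\infty$ and $\Delta\to0$}\label{tab}
\begin{tabular}{lll}
\toprule
Method & $\kappa$ & Status\\
\midrule
Space-conserving, Kendall \cite{source} & $64$ & sufficient\\
The same, using Hoeffding's bound \cite{hoeffding} & $32$ & sufficient\\
\midrule
Complete, Kendall & $64/3\approx21.33$ & exact (Thms.~\ref{upper}, \ref{lower})\\
Single or Average, Kendall & $\frac43(6+4\sqrt2)\approx15.54$\quad{} & exact (Thms.~\ref{upper}, \ref{lower})\\
Best possible procedure & $6+4\sqrt2\approx11.66$ & exact (Thms.~\ref{lower}, \ref{ranks})\\
\bottomrule
\end{tabular}
\end{table}

\section{On the exact sample size for clustering correlated variables}\label{sec:worst}

We first weaken the separability condition for Single and Average Linkage, and bound the probability that it fails. We then construct models on which these bounds are attained.

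The closest results known to us do not determine the constant. Bunea et al.\ \cite{bunea} find minimax rates, up to constant factors, for clustering variables whose covariance matrix is constant on blocks or nearly so. Ghoshdastidar, Perrot and von Luxburg \cite{gpl} treat similarities with independent Gaussian noise. They give a sufficient condition for Single and Complete Linkage, which is necessary for Single Linkage up to a constant. Gray et al.\ \cite{gray} analyse Average Linkage on dot products through a uniform bound on the entrywise errors, as does \cite{source}.

Several ingredients below have precedents. Comparing a subcluster with the rest of its block is the stability argument of Balcan, Blum and Vempala \cite{bbv}. Our hardest model is a planted matching, and the competition between the weakest true entry and the strongest false one is familiar from that problem \cite{dai} and from variable selection \cite{butucea}. The asymptotic variance of Kendall's tau for elliptical laws was studied by Dengler and Schmock \cite{dengler}, to whom, as we recall, the heavy-tailed value $4/3$ is due.

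\medskip\noindent\textbf{Notations}
\begin{itemize}
\item $X_i^t$ is variable $i$ at date $t$, and $N,T\ge2$
\item $\bar s(A,B)$ is the mean of $s_{ij}$ over $A\times B$, and $\bar s(i,B)=\bar s(\{i\},B)$
\item a pair $i\ne j$ is \emph{intra} for a partition if it lies in one block, and \emph{inter} otherwise
\item a \emph{sign} is a random variable with values $\pm1$, and $x_+=\max(x,0)$
\item w.h.p.\ means with probability tending to $1$ as $N\to\infty$.
\end{itemize}

\subsection{Elliptical copulas and their correlations}

Independent observations with an elliptical copula and continuous margins can be written
\begin{equation}\label{model}
X_i^t=\phi_i\bigl(R_t\langle v_i,\Xi_t\rangle\bigr).
\end{equation}
The $v_i$ are unit vectors in a Euclidean space of dimension at least $2$, and the $\Xi_t$ are independent and uniform on its unit sphere. The $R_t>0$ are i.i.d.\ and independent of the $\Xi_t$, and the $\phi_i$ are strictly increasing. The $v_i$, the $\phi_i$ and the law of $R_t$ are unknown.

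Fix a pair $i,j$ and a plane containing $v_i$ and $v_j$, which we identify with $\mathbb C$. Let $Z_t$ be the projection of $R_t\Xi_t$ on this plane. The arguments of the $Z_t$ are i.i.d.\ uniform and independent of their moduli. The function $g(z)=\sign(\langle v_i,z\rangle\langle v_j,z\rangle)$ depends only on the line $\mathbb Rz$. If $\alpha$ is the angle between $v_i$ and $v_j$, the mean of $g$ over a uniform line is $\tau_{ij}=1-2\alpha/\pi$, which is Kendall's tau \cite{hult}. Its usual estimate is
\[
\hat\tau_{ij}=\binom T2^{-1}\sum_{s<t}\sign\bigl((X_i^t-X_i^s)(X_j^t-X_j^s)\bigr)=\binom T2^{-1}\sum_{s<t}g(Z_t-Z_s).
\]
When the medians $\phi_i(0)$ are known, one can also use the quadrant correlation \cite{blomqvist}
\[
\hat q_{ij}=\frac1T\sum_t\sign\bigl((X_i^t-\phi_i(0))(X_j^t-\phi_j(0))\bigr)=\frac1T\sum_tg(Z_t).
\]

\subsection{The block model and the clustering methods}

\textbf{Hierarchical correlation block model (HCBM) \cite{source}.} Let $0<\Delta<1$, and let $P_1,\dots,P_h$ be successively finer partitions of $\{1,\dots,N\}$, each having both intra and inter pairs. The model \eqref{model} is an HCBM with contrast $\Delta$ if for each $k$ there is a number $b_k$ such that
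\[
0\le\tau_{ij}\le b_k\ \text{ for inter pairs of }P_k,\qquad \tau_{ij}\ge b_k+\Delta\ \text{ for intra pairs of }P_k.
\]

We use similarities $s_{ij}$ in place of the distances $(1-s_{ij})/2$. A linkage algorithm starts from singletons and repeatedly merges two clusters of largest similarity, breaking ties arbitrarily. It is \emph{space-conserving} if the similarity of $A$ and $B$ lies between the minimum and the maximum of $s_{ij}$ over $A\times B$. Complete, Average and Single Linkage use the minimum, the mean and the maximum. The algorithm \emph{recovers} a partition if it passes through it, and \emph{fails} if it misses some $P_k$.

\subsection{Separability conditions}

A \emph{star} of a partition is a pair $(i,B)$ such that, for some block $C$, we have $i\in C$, $B\subseteq C\setminus\{i\}$ and $|B|\ge|C|/2$. Consider the conditions
\begin{align}
\max_{\rm inter}s_{ij}&<\min_{\rm intra}s_{ij},\tag{S1}\label{S1}\\
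\max_{\rm inter}s_{ij}&<\min_{\text{stars }(i,B)}\bar s(i,B).\tag{S2}\label{S2}
\end{align}
The first is the condition of \cite{source}. The second is weaker, and tolerates badly estimated intra pairs.

\begin{proposition}\label{sep}
Under \eqref{S1}, every space-conserving algorithm recovers the partition. Under \eqref{S2}, Single and Average Linkage recover it.
\end{proposition}

\begin{proof}
Suppose that the current clusters strictly refine the partition, and let $C$ be a block that is still split. Clusters in different blocks have similarity at most $b=\max_{\rm inter}s_{ij}$. It suffices to find two clusters in $C$ of similarity greater than $b$. Under \eqref{S1}, any two will do. Under \eqref{S2}, let $A$ be the smallest cluster in $C$. Then $(i,C\setminus A)$ is a star for every $i\in A$, so $\bar s(A,C\setminus A)>b$. Hence $\bar s(A,A')>b$ for some other cluster $A'\subset C$, and the maximum over $A\times A'$ exceeds $b$ as well.\qed
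\end{proof}

\subsection{Concentration bounds}

We treat both estimates together, with the following parameters:
\[
\begin{array}{lllll}
\text{case K }(\hat\tau):\quad& n=T-1,\quad& w_t=\frac{2t}{n(n+1)},\quad&\omega(u)=2u,\quad&\sigma^2=4/3;\\[3pt]
\text{case Q }(\hat q):& n=T,& w_t=1/n,&\omega(u)=1,&\sigma^2=1.
\end{array}
\]
Let $\hat s$ be the estimate for a pair of correlation $\tau$. Put $W_\tau=\sum_{t=1}^nw_t\chi_t$, where the $\chi_t$ are independent signs of mean $\tau$.

\begin{lemma}\label{convex}
$\E f(\hat s)\le\E f(W_\tau)$ for every convex $f:\mathbb R\to\mathbb R$.
\end{lemma}

\begin{proof}
In case Q the two laws coincide. In case K we use a classical fact: if $|z|\le1$ and $\zeta$ is uniform on the unit circle, the line $\mathbb R(\zeta-z)$ is uniform. Indeed, this line is encoded by
\[
(\zeta-z)/\overline{(\zeta-z)}=\zeta(\zeta-z)/(1-\bar z\zeta).
\]
The right side is holomorphic near the closed disc (it equals $-z\zeta$ if $|z|=1$) and vanishes at $0$. Its positive powers therefore have mean zero, so it is uniform on the circle.

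Condition on the moduli and relabel the dates so that $|Z_0|\le\dots\le|Z_n|$. Then $\hat\tau=\sum_{t=1}^nw_tM_t$, where $M_t=t^{-1}\sum_{s<t}g(Z_t-Z_s)\in[-1,1]$. By the fact above, $\E[M_t\mid Z_0,\dots,Z_{t-1}]=\tau$. Set $\chi_t=\sign(M_t-A_t)$, with new independent $A_t$ uniform on $[-1,1]$. Given $(Z_s,A_s)_{s<t}$, the sign $\chi_t$ has mean $\tau$, so the $\chi_t$ are i.i.d. Given all the $Z_s$, it has mean $M_t$. Thus $\hat\tau$ is a conditional expectation of $W_\tau$, and Jensen's inequality applies.\qed
\end{proof}

\noindent\textbf{The rate function.} Put $L_\tau(s)=\log(\cosh s+\tau\sinh s)$ and
\[
\Lambda_\tau(\lambda)=\int_0^1L_\tau(\lambda\omega(u))\,du,\qquad I(\tau,x)=\sup_\lambda\{\lambda x-\Lambda_\tau(\lambda)\}.
\]
In case Q, $I(\tau,x)$ is the Kullback--Leibler divergence of a sign of mean $x$ from a sign of mean $\tau$. Lemma~\ref{convex} gives
\begin{equation}\label{mgf}
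\log\E e^{n\lambda\hat s}\le\sum_tL_\tau(\lambda nw_t)\le n\Lambda_\tau(\lambda)\le n(\tau\lambda+\sigma^2\lambda^2/2).
\end{equation}
In case K the middle step is Jensen's inequality, since $t/(n+1)$ is the mean of the $t$-th order statistic of $n$ uniform variables. The last step uses $L_\tau''\le1$ and $\int\omega^2=\sigma^2$. Thus $I(\tau,x)\ge(x-\tau)^2/(2\sigma^2)$. The two sides are equivalent as $\tau,x\to0$, because $\Lambda_\tau''(\lambda)\to\sigma^2$ as $\tau,\lambda\to0$.

\medskip\noindent\textbf{The critical exponent.} On $[0,\Delta]$, $I(0,\cdot)$ increases continuously from $0$ and $I(\Delta,\cdot)$ decreases continuously to $0$. So we can define $c\in(0,\Delta)$ and $J$ by
\begin{equation}\label{J}
J=I(\Delta,c)=\tfrac12I(0,c).
\end{equation}
We write $J_K(\Delta)$ and $J_Q(\Delta)$ in the two cases. The quadratic bound gives $c\le2\sigma\sqrt J$ and $\Delta-c\le\sigma\sqrt{2J}$, both with asymptotic equality as $\Delta\to0$. Hence
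\begin{equation}\label{Jsmall}
J\ge\frac{\Delta^2}{(6+4\sqrt2)\sigma^2},\quad\text{with asymptotic equality as }\Delta\to0.
\end{equation}
The next lemma shows that the hardest level of a hierarchy is one with $b_k=0$.

\begin{lemma}\label{level}
If $\tau\ge0$, then $\PP(\hat s-\tau\ge c)\le e^{-2nJ}$. There is a $\lambda>0$ such that $\E e^{-n\lambda(\hat s-\tau+\Delta-c)}\le e^{-nJ}$ for all $\tau\ge\Delta$.
\end{lemma}

\begin{proof}
The function $\bar L_\tau(s)=L_\tau(s)-\tau s$ is concave in $\tau$. For $s\ge0$, its derivative at $\tau=0$ is $\tanh s-s\le0$. So $\bar L_\tau(s)\le\bar L_0(s)$ for $\tau\ge0$, and the first claim follows from \eqref{mgf} by Chernoff's bound.

Write $\Delta=\tanh\theta$. Then $\Lambda_\Delta'(-\lambda)=\int\omega\tanh(\theta-\lambda\omega)$. This equals $\Delta$ at $\lambda=0$, and is at most $0$ at $\lambda=\theta$ (in case K, pair $u$ with $1-u$). So it equals $c$ at some $\lambda\in(0,\theta)$, for which $J=-\lambda c-\Lambda_\Delta(-\lambda)$. For $0\le s\le2\theta$,
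\[
\partial_\tau\bar L_\tau(-s)\big|_{\tau=\Delta}=s-\frac{\tanh\theta-\tanh(\theta-s)}{1-\Delta^2}\le0,
\]
since $\tanh'\ge1-\Delta^2$ on $[-\theta,\theta]$. Hence $\bar L_\tau(-\lambda\omega)\le\bar L_\Delta(-\lambda\omega)$ for $\tau\ge\Delta$. By \eqref{mgf}, the logarithm of the expectation is at most $n(\Lambda_\Delta(-\lambda)+\lambda\Delta-\lambda(\Delta-c))=-nJ$.\qed
\end{proof}

\subsection{From one pair to the whole hierarchy}

There can be exponentially many stars, but controlling all of them costs only a factor $N\log N$.

\begin{lemma}\label{stars}
Let $\xi_{ij}=\xi_{ji}$ be random variables and let $\lambda>0$. Suppose that $\PP(\xi_{ij}\ge y)\le p_0$ for all pairs, and that $\E e^{-\lambda(\xi_{ij}+x)}\le p_1$ for all intra pairs of $P_1$. Outside an event of probability at most $\frac12N^2p_0+2p_1N\log N$, we have $\xi_{ij}<y$ for all pairs and $\bar\xi(i,B)>-x$ for all stars of all the $P_k$.
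\end{lemma}

\begin{proof}
The first assertion is a union bound. Fix $i$. For $j\ne i$ in the same block of $P_1$, let $n_j$ be the size of the smallest block containing $i$ and $j$. The blocks containing $i$ are nested, so the $m$-th smallest $n_j$ is at least $m+1$, and $\sum_j1/n_j\le\log N$. If a star has $\bar\xi(i,B)\le-x$, then Jensen's inequality and $|B|\ge n_j/2$ for $j\in B$ give
\[
1\le\frac1{|B|}\sum_{j\in B}e^{-\lambda(\xi_{ij}+x)}\le\sum_j\frac2{n_j}e^{-\lambda(\xi_{ij}+x)}.
\]
The last sum does not depend on $B$ and has mean at most $2p_1\log N$. Apply Markov's inequality and sum over $i$.\qed
\end{proof}

\begin{theorem}[Recovery]\label{upper}
In an HCBM with contrast $\Delta$, the probability of failure is at most
\begin{enumerate}[(a)]
\item $N^2e^{-3(T-1)\Delta^2/32}$ for any space-conserving algorithm run on $\hat\tau$;
\item $3N\log N\,e^{-(T-1)J_K(\Delta)}$ for Single or Average Linkage run on $\hat\tau$;
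\item $3N\log N\,e^{-TJ_Q(\Delta)}$ for Single or Average Linkage run on $\hat q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{S1} holds at every level if all errors are smaller than $\Delta/2$. By \eqref{mgf}, a given pair violates this with probability at most $2e^{-n\Delta^2/(8\sigma^2)}$, which gives (a).

For (b) and (c), apply Lemmas~\ref{level} and~\ref{stars} with $\xi_{ij}=\hat s_{ij}-\tau_{ij}$, $y=c$ and $x=\Delta-c$. Inter pairs of $P_k$ then lie below $b_k+c$ and its stars lie above, so \eqref{S2} holds. The exceptional probability is at most $\frac12z^2+2z\log N$, where $z=Ne^{-nJ}$. This is at most $3z\log N$ if $z\le1$, and the claim is trivial otherwise.\qed
\end{proof}

The proof does not use the independence of the $R_t$ from one another. Theorem~\ref{upper} therefore holds for any common volatility process independent of the $\Xi_t$, even a non-stationary one.

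\subsection{Matching lower bounds}

Put $T_K=\log N/J_K(\Delta)$ and $T_Q=\log N/J_Q(\Delta)$. A \emph{procedure} is any rule, possibly randomized, that returns a partition from the data, $\Delta$ and the block sizes. A linkage algorithm stopped at the right number of clusters is an example.

\begin{theorem}[Impossibility]\label{lower}
Fix $0<\eps<1$. Let $N\to\infty$, with $\Delta$ either fixed or tending to $0$. In each case below, there are one-level HCBMs with contrast $\Delta$ and zero medians on which the probability of recovery tends to $0$:
\begin{enumerate}[(a)]
\item for any procedure, if $T\le(1-\eps)T_Q$;
\item for any space-conserving algorithm run on $\hat\tau$, if $T\le(1-\eps)T_K$;
\item for Complete Linkage run on $\hat\tau$, if $\Delta\to0$ and $T\le(1-\eps)\frac{64}3\log N/\Delta^2$.
\end{enumerate}
\end{theorem}

Thus $T_K$ is the exact threshold of Single and Average Linkage with Kendall's tau, and $T_Q$ is the exact minimax threshold when the medians are known.

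\begin{proof}
A procedure may discard data, so in (a) we take $T=\lfloor(1-\eps)T_Q\rfloor$. Given (a), we may assume $T\ge T_Q/2$ in (b) and (c). In all cases $n\Delta^2\to\infty$.

\emph{Tails.} We have
\begin{equation}\label{tails}
\PP(W_0>c)=e^{-(1+o(1))nI(0,c)},\qquad\PP(W_\Delta<c)=e^{-(1+o(1))nI(\Delta,c)}.
\end{equation}
This follows from the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{dz}: if $a\to\infty$ and $a^{-1}\log\E e^{a\lambda Y}$ converges on $\mathbb R$ to a finite differentiable function, then $Y$ satisfies the large deviation principle with speed $a$ and rate the Legendre transform of the limit. For fixed $\Delta$, take $Y=W_\tau$ and $a=n$; the limit is $\Lambda_\tau$, by Riemann sums. For $\Delta\to0$, take $Y=(W_\tau-\tau)/\Delta$ and $a=n\Delta^2$; the limit is $\sigma^2\lambda^2/2$, by Taylor's formula. In the latter case \eqref{tails} also holds with any fixed fraction of $\Delta$ in place of $c$.

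\emph{Reduction to signs.} Let $G^1,\dots,G^T$ be i.i.d.\ centred Gaussian vectors with unit variances, and let $\chi_i^t=\sign G_i^t$. Let $m$ be a large integer, and let the $\ell_t$ be independent and uniform on $\{1,\dots,m\}$. Given numbers $a_{i\ell}\in[0,m]$, choose odd increasing bijections $\phi_i$ of $\mathbb R$ with
\[
\phi_i(y)=e^{a_{i\ell}}y\quad\text{for }e^{(4\ell-1)m}\le y\le e^{(4\ell+1)m},\quad\ell=1,\dots,m.
\]
This is possible because the images of these intervals are disjoint and in increasing order. The data $X_i^t=\phi_i(e^{4m\ell_t}G_i^t)$ have the form \eqref{model} and the same Kendall correlations as $G$.

For given $N$ and $T$, with probability tending to $1$ as $m\to\infty$, the $\ell_t$ are distinct and all $\bigl|\log|G_i^t|\bigr|$ are at most $m$. On this event,
\begin{equation}\label{hide}
X_i^t=\chi_i^t\exp\bigl(4m\ell_t+a_{i\ell_t}+\log|G_i^t|\bigr),
\end{equation}
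and $\sign(X_i^t-X_i^s)=\chi_i^t$ whenever $\ell_t>\ell_s$. Labelling the dates $0,\dots,n$ by increasing $\ell_t$, we find that $\hat\tau_{ij}$ equals
\[
S_{ij}=\sum_{t=1}^nw_t\chi_i^t\chi_j^t
\]
for all pairs, with the weights of case K.

Now draw the $a_{i\ell}$ independently and uniformly from $[0,m]$. Given $G$ and distinct $\ell_t$, deleting the terms $\log|G_i^t|$ from \eqref{hide} changes the law of the array by at most $\sum_{i,t}\bigl|\log|G_i^t|\bigr|/m$ in total variation. The resulting array can be simulated from the signs alone. We take $m$ so large, in terms of $N$ and $T$, that all these errors are $o(1)$. It then suffices to prove (a) for procedures that see only the signs, and (b), (c) for the matrix $S$.

\emph{Parts (a) and (b).} Let $\mathcal M$ be a uniformly random set of $\lfloor N/4\rfloor$ disjoint pairs. Give $G$ the correlation $\rho=\sin(\pi\Delta/2)$ on these pairs and $0$ elsewhere. The blocks are the pairs of $\mathcal M$ and the remaining singletons. Use the weights of case Q for (a), and those of case K for (b).

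Given $\mathcal M$, the $S_{ij}$ of matched pairs are independent copies of $W_\Delta$. The $S_{kl}$ between unmatched variables are pairwise independent copies of $W_0$. By \eqref{J} and \eqref{tails}, the expected number of the former below $c$ is at least $N^{\eps-o(1)}$, and that of the latter above $c$ is at least $N^{2\eps-o(1)}$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{swap}
S_{ij}<S_{kl}\quad\text{for some }\{i,j\}\in\mathcal M\text{ and some unmatched }k,l.
\end{equation}
A space-conserving algorithm then cannot merge $i$ with $j$ while $k$ and $l$ are singletons. This proves (b).

The likelihood of the signs is proportional to $\prod_{\{i,j\}\in\mathcal M}\prod_t(1+\Delta\chi_i^t\chi_j^t)$. With equal weights, this is a strictly increasing function of $\sum_{\{i,j\}\in\mathcal M}S_{ij}$. A rule returning a maximizer has the largest average probability of success. Under \eqref{swap}, the true $\mathcal M$ is not a maximizer. So every procedure has average success probability $o(1)$, and does no better than this average for some choice of $\mathcal M$ and $(a_{i\ell})$. This proves (a).

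\emph{Part (c).} Take one block of $\lfloor N/2\rfloor$ variables $G_i=\sqrt\rho\,\Gamma_0+\sqrt{1-\rho}\,\Gamma_i$, and singletons $G_k=\Gamma_k$, where the $\Gamma$'s are independent standard Gaussians. Choose $0<\delta<1$ with $(1+\delta)^2(1-\eps)<1$, and put $c'=(1+\delta)\Delta/2$. Define $\tilde\chi$ and $\tilde S$ from $\Gamma$ as $\chi$ and $S$ are defined from $G$. By \eqref{tails}, $N^2\PP(W_0>c')\to\infty$. By pairwise independence and symmetry, w.h.p.\ there are singletons with $S_{kl}>c'$, and a pair in the block with $\tilde S_{ij}<-c'$.

Condition on $\tilde\chi$ and select such a pair $i,j$. The products $\chi_i^t\chi_j^t$ are conditionally independent over $t$. By central symmetry, their conditional means are $\Delta+\gamma\tilde\chi_i^t\tilde\chi_j^t$, where $\gamma=\E[\chi_1\chi_2\tilde\chi_1\tilde\chi_2]$ for two fixed variables $1,2$ of the block. We have $\gamma\to1$, because $\rho\to0$. So $S_{ij}$ has conditional mean at most $\Delta-\gamma c'=(1-\delta+o(1))\Delta/2$, and conditional variance at most $\sum w_t^2=o(\Delta^2)$. Hence $S_{ij}<S_{kl}$ w.h.p. Complete Linkage then cannot put $i$ and $j$ together while $k$ and $l$ are singletons.\qed
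\end{proof}

The zero correlations in these models can be made strictly positive, as assumed in \cite{source}, since a nonsingular Gaussian law is continuous in total variation as a function of its covariance.

\subsection{From known to unknown medians}

For weak contrasts, ranks alone reach $T_Q$. We smooth the quadrant correlation near the medians, which gives a transformed rank correlation of the kind studied in \cite{koike}. Put $\nu=\sqrt{\log N/T}$, $\eta=\nu^{2/3}$, $\psi(u)=\max(-1,\min(1,u/\eta))$ and $\Phi(x)=8(x-0.99)_+$. Define
\[
\hat U_i^t=\frac1T\sum_s\sign(X_i^t-X_i^s),\quad
\hat\beta_{ij}=\frac1T\sum_t\psi(\hat U_i^t)\psi(\hat U_j^t),\quad
s^*_{ij}=\hat\beta_{ij}+\Phi(\hat\tau_{ij}).
\]
The last term serves only to separate correlations close to $1$. The matrix $s^*$ requires no knowledge of the model.

\begin{theorem}[Minimax recovery from ranks]\label{ranks}
There is an absolute constant $C$ with the following property. If $0<\eps\le1$ and $\Delta\ge(1+\eps)(2+\sqrt2)\nu+C\nu^{4/3}$, then in any HCBM with contrast $\Delta$, Single and Average Linkage run on $s^*$ fail with probability at most $CN^{-\eps}\log N$.
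\end{theorem}

With \eqref{Jsmall} and Theorem~\ref{lower}(a), this shows that the minimax sample size is $(6+4\sqrt2+o(1))\log N/\Delta^2$ as $N\to\infty$ and $\Delta\to0$.

\begin{proof}
Since $\Delta<1$, by enlarging $C$ we may assume that $\nu$ is below any given absolute constant. Let $F$ be the common distribution function of the $R_t\langle v_i,\Xi_t\rangle$, and let $U_i^t=2F(R_t\langle v_i,\Xi_t\rangle)-1$, which is uniform on $[-1,1]$. Define $\tilde\beta_{ij}$ like $\hat\beta_{ij}$, with $U$ in place of $\hat U$. The law of $|Z_t|$ is the same for all pairs, so $\E\tilde\beta_{ij}=\beta(\tau_{ij})$ for a single function $\beta$.

\emph{Step 1: the contrast is almost preserved.} We show that $\beta$ is nondecreasing, and that
\begin{equation}\label{slope}
\beta(a)-\beta(b)\ge(a-b)\Bigl(1-\frac\eta{1-a}\Bigr),\qquad0\le b\le a<1.
\end{equation}
Write $\psi(u)=\E[\sign(u)\mathbf 1_{|u|>A}]$, with $A$ uniform on $[0,\eta]$. Given $A$ and $|Z|$, view $\sign(U_i)\mathbf 1_{|U_i|>A}$ as a function of $\arg Z$. It equals $1$ on an arc centred at $v_i$, $-1$ on the opposite arc, and $0$ elsewhere. Let $\pi/2-\gamma$ be the half-length of these arcs. Then $\gamma\ge0$ and $\E[2\gamma/\pi]=\PP(|U_i|\le A)=\eta/2$. Define $\gamma'$ in the same way for $j$, with an independent copy of $A$.

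Two such arcs with centres at angle $\alpha$ overlap in length
\[
\ell(\alpha)=\min\{\pi-2\gamma,\ \pi-2\gamma',\ (\pi-\gamma-\gamma'-\alpha)_+\}.
\]
So $\beta(\tau)$ is the mean of $(\ell(\alpha)-\ell(\pi-\alpha))/\pi$ at $\alpha=\pi(1-\tau)/2$. This quantity is nondecreasing in $\tau$, and equals $\tau$ when $\gamma+\gamma'\le\alpha\le\pi/2$. By Markov's inequality, $\gamma+\gamma'>\pi(1-a)/2$ has probability at most $\eta/(1-a)$. This gives \eqref{slope}.

\emph{Step 2: estimating the margins costs little.} Fix $i,j$ and write $U=U_i$, $V=U_j$. Put $D(u)=T^{-1}\sum_s\sign(u-U^s)-u$, so that $\hat U^t=U^t+D(U^t)$. We use the DKW inequality \cite{massart}: the empirical distribution function of $m$ i.i.d.\ points is uniformly within $z$ of the true one, except with probability $2e^{-2mz^2}$. The following hold outside an event of probability $O(N^{-3})$.
\begin{itemize}
\item We have $\sup|D|\le4\nu$, and any interval of length $l$ contains at most $(l/2+4\nu)T$ of the $U^t$. This is DKW with $z=2\nu$.
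\item We have $|D(u)-D(0)|=O(\nu\sqrt\eta)$ for $|u|\le\eta$. Indeed, by Chernoff's bound, the number $m$ of points in $[-\eta,\eta]$ satisfies $|m/T-\eta|\le3\nu\sqrt\eta$. Given $m$, these points are i.i.d.\ uniform. DKW with $z=2\sqrt{\log N/m}$ then bounds the difference by $|m/T-\eta|+8\sqrt{m\log N}/T$.
\item We have $|T^{-1}\sum_t\mathbf 1_{|U^t|\le\eta}\psi(V^t)|\le3\nu$, by Hoeffding's inequality. The terms are centred because $(U,V)$ and $(-U,-V)$ have the same law.
\end{itemize}
The difference $\delta_t=\psi(\hat U^t)-\psi(U^t)$ is at most $4\nu/\eta$ in absolute value. It vanishes unless $|U^t|\le\eta+4\nu$, which happens at $O(\eta T)$ dates. It equals $\eta^{-1}D(U^t)\mathbf 1_{|U^t|\le\eta}$ unless $\bigl||U^t|-\eta\bigr|\le4\nu$, which happens at $O(\nu T)$ dates. Therefore
\[
\frac1T\sum_t\delta_t\psi(V^t)=\frac{D(0)}{\eta T}\sum_t\mathbf 1_{|U^t|\le\eta}\psi(V^t)+O\Bigl(\nu\sqrt\eta+\frac{\nu^2}\eta\Bigr)=O(\nu^{4/3}).
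\]
The same holds with $i$ and $j$ exchanged. The products of the two differences contribute $O(\eta\cdot\nu^2/\eta^2)=O(\nu^{4/3})$. So, outside an event of probability $O(1/N)$, all pairs satisfy $|\hat\beta_{ij}-\tilde\beta_{ij}|\le\delta:=C_0\nu^{4/3}$, with $C_0\ge1$ absolute.

\emph{Step 3: strong correlations.} Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $L_\tau(s)\le\tau s+(1-\tau^2)s^2$ for $|s|\le1/2$. If $\tau\ge0.98$, it follows that $\Lambda_\tau(\lambda)\le\tau\lambda+\lambda^2/16$ for $|\lambda|\le1/4$. Taking $\lambda=\pm8\nu$ in \eqref{mgf} gives $\PP(|\hat\tau-\tau|\ge\nu)\le2e^{-4(T-1)\nu^2}\le2N^{-3}$. If $\tau<0.98$, then \eqref{mgf} gives $\PP(\hat\tau>0.99)\le N^{-3}$, as $\nu$ is small. So, outside an event of probability $O(1/N)$, all pairs satisfy $\Phi(\tau_{ij}-\nu)\le\Phi(\hat\tau_{ij})\le\Phi(\tau_{ij}+\nu)$.

\emph{Step 4: separability.} Put $y=2(1+\eps)\nu$ and $x=\sqrt2(1+\eps)\nu$. Taking $C\ge3C_0$ and decreasing $\Delta$, we may assume $\Delta=x+y+3\delta$, so that $3\nu\le\Delta\le8\nu$. Hoeffding's lemma gives $\E e^{\lambda\xi_{ij}}\le e^{\lambda^2/(2T)}$ for $\xi_{ij}=\tilde\beta_{ij}-\beta(\tau_{ij})$. Hence Lemma~\ref{stars} applies with $\lambda=Tx$, $p_0=N^{-2(1+\eps)^2}$ and $p_1=N^{-(1+\eps)^2}$. Outside an event of total probability $O(N^{-\eps}\log N)$, at every level with $b=b_k$,
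\begin{align*}
s^*_{ij}&<\beta(b)+y+\delta+\Phi(b+\nu)&&\text{for inter pairs},\\
\bar s^*(i,B)&>\beta(b+\Delta)-x-\delta+\Phi(b+2\nu)&&\text{for stars}.
\end{align*}
If $b\ge0.99$, the two values of $\Phi$ differ by $8\nu\ge x+y+2\delta$. If $b<0.99$, then by \eqref{slope} the two values of $\beta$ differ by at least $\Delta(1-200\eta)\ge\Delta-\delta=x+y+2\delta$, as $\nu$ is small. Both $\beta$ and $\Phi$ are nondecreasing, so \eqref{S2} holds in either case.\qed
\end{proof}

\section{Beyond the worst case: the isoquants of the two-block model}\label{sec:iso}

Consider Gaussian data with two independent blocks, each containing a fixed positive fraction of the variables. The Pearson correlation is $\rho$ inside the first block and $r\rho$ inside the second, where $1\le r\le2$. The experiment of \cite{source} has $r=2$. Put $\sigma_0^2=1$ when clustering uses the sample Pearson correlation, and $\sigma_0^2=\pi^2/9$ when it uses Kendall's tau.

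\begin{theorem}[Isoquants]\label{iso}
Let $\kappa>0$ and $T=\lfloor\kappa\sigma_0^2\log N/\rho^2\rfloor$. As $\rho\to0$, the probability that Single or Average Linkage recovers the two blocks has a limit $\Pi_N(\kappa)$. As $N\to\infty$, $\Pi_N(\kappa)$ tends to $1$ if $\kappa>\kappa^*$ and to $0$ if $\kappa<\kappa^*$, where
\[
\kappa^*=6-4\sqrt2\ \text{ for Single Linkage},\qquad\kappa^*=\frac2{(r+\sqrt{2r})^2}\ \text{ for Average Linkage}.
\]
\end{theorem}

For $r=2$, Average Linkage has $\kappa^*=1/8$, and Single Linkage needs a window about $2.75$ times longer. Conditions \eqref{S1} and \eqref{S2} both fail near these thresholds, so the proof has to follow the merges.

\subsection{Reduction to independent noise}

Fix $N$ and let $\rho\to0$. The estimation errors, multiplied by $\sqrt T$, converge jointly to a Gaussian array. This is the Lindeberg central limit theorem, combined with the delta method for Pearson and the H\'ajek projection for Kendall. The limiting covariances are those under independence. There the influence functions are $X_iX_j$ for standardized data, of variance $1$, and $2U_iU_j$, of variance $4/9$. They are uncorrelated for distinct pairs. Also, Kendall's tau is equivalent to $2/\pi$ times the Pearson correlation.

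After a rescaling, which does not affect the algorithms, the matrix thus converges in law to
\[
s_{ij}=\mu_k+\xi_{ij}\ \text{ inside block }k,\qquad s_{ij}=\xi_{ij}\ \text{ between the blocks}.
\]
Here $\mu_1=\sqrt{\kappa/2}$, $\mu_2=r\mu_1$, and the $\xi_{ij}$ are independent $\mathcal N(0,1/(2\log N))$. This is the noise model of \cite{bala,gpl}. The boundary of the recovery event lies in finitely many hyperplanes, so $\Pi_N(\kappa)$ exists and is the probability of recovery in this model. Ties have probability zero. For disjoint sets $A,B$ and $u\ge0$,
\begin{equation}\label{gauss}
\PP(\bar\xi(A,B)\ge u)\le N^{-|A||B|u^2},
\end{equation}
with equality up to a factor $N^{o(1)}$ when $|A|$, $|B|$ and $u$ are fixed.

\medskip\noindent\textbf{Single Linkage.} It succeeds exactly when each block is connected by pairs whose similarity exceeds the largest inter similarity. The latter tends to $\sqrt2$ in probability. Inside a block, the pairs with $\xi_{ij}>y$ form an Erd\H os--R\'enyi graph of density $N^{-y^2+o(1)}$. W.h.p.\ this graph is connected if $0<y<1$, and has isolated vertices if $y>1$. The threshold is therefore $\mu_1=\sqrt2-1$, that is $\kappa=6-4\sqrt2$.

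\subsection{Average Linkage inside one block}

Run Average Linkage on block $k$ alone. The \emph{level} of a merge is the similarity of the two merged clusters. Levels never increase, because each new similarity is an average of earlier ones. Let $Q_k(u)$ be the partition obtained after all merges of level at least $u$. Put $e_p(y)=\min(1,py_+)^2$.

\begin{proposition}\label{run}
Fix $\delta>0$, $y\in\mathbb R$ and an integer $p\ge1$. W.h.p.:
\begin{enumerate}[(a)]
\item the last merge has level at least $\mu_k-\delta$;
\item $Q_k(\mu_k+y)$ has at most $N^{e_p(y)+\delta}$ clusters of size $p$;
\item if $1/\sqrt2<y<1$, then $Q_k(\mu_k+y)$ has at least $N^{y^2-\delta}$ singletons.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $C$ be the block. By \eqref{gauss} and symmetry, some split of $C$ has $\bar\xi(A,C\setminus A)<-\delta$ with probability at most $\sum_{m\ge1}N^{m-\delta^2m|C|/2}=o(1)$.

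(b) We may assume $py_+<1$. Any two clusters of $Q_k(\mu_k+y)$ have $\bar\xi<y_+$. For $m$ given disjoint sets of size $p$, the $\binom m2$ averages are independent. So there are $m$ clusters of size $p$ with probability at most
\[
N^{pm}\exp\Bigl(-\tbinom m2N^{-e_p(y)+o(1)}\Bigr).
\]
This tends to $0$ for $m=\lceil N^{e_p(y)+\delta}\rceil$.

(c) We may assume $\delta<y^2$. Stop the run as soon as the set $S$ of singletons has at most $m=\lceil N^{y^2-\delta/2}\rceil$ elements, so that $|S|\ge m-1$. Call $i\in S$ \emph{exposed} if $\bar\xi(i,A)\ge y$ for some nonempty union $A$ of other current clusters. A singleton that is not exposed takes part in no merge of level at least $\mu_k+y$.

Fix a possible sequence of merges up to the stopping time, which determines $S$. Fix also the noise on all pairs disjoint from $S$. The levels of these merges do not involve the remaining noise variables, while the competing similarities are nondecreasing in them. So the event that the run begins with this sequence is decreasing in the remaining variables. Being exposed is an increasing event. By Harris's inequality \cite{harris}, an increasing and a decreasing event of independent variables are nonpositively correlated. The conditional probability that $i$ is exposed is thus at most
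\[
\sum_AN^{-|A|y^2}=\prod_B\bigl(1+N^{-|B|y^2}\bigr)-1\le\exp\bigl(mN^{-y^2}+N^{1-2y^2}\bigr)-1=o(1),
\]
where $B$ ranges over the other current clusters. By Markov's inequality, w.h.p.\ at least half of $S$ is not exposed.\qed
\end{proof}

\subsection{When do the two blocks mix?}

The claimed threshold corresponds to $\mu_1^*=1/(r+\sqrt{2r})$ and $\mu_2^*=r\mu_1^*$. With $t=\sqrt{2/r}\in[1,\sqrt2]$, we have
\[
\mu_1^*=\frac{t^2}{2(1+t)}\ge\frac14,\qquad\mu_2^*=\frac1{1+t}\le\frac12.
\]
These values are a zero of
\begin{equation}\label{crit}
1+(1+\mu_1-\mu_2)^2-(1+\mu_1)^2=(1-\mu_2)^2-2\mu_1\mu_2.
\end{equation}

\begin{lemma}\label{algebra}
For all integers $p,q\ge1$ and all $u\ge0$, we have $e_p(u-\mu_1^*)+e_q(u-\mu_2^*)\le pqu^2$.
\end{lemma}

\begin{proof}
We may assume $u>\mu_1^*$. We use $e_p(y)\le py_+$ and $(u-\mu)_+\le u^2/(4\mu)$. If $q\ge2$, the ratio of the two sides is at most
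\[
\frac1{8\mu_1^*}+\frac1{4\mu_2^*}=\frac{t^{-2}+t^{-1}+1+t}4.
\]
This is convex in $t$ and at most $1$ at $t=1$ and $t=\sqrt2$.

If $q=1$ and $p\ge2$, note that $\mu_1^*-\frac14=(t+\frac12)(\frac12-\mu_2^*)\ge(\frac12-\mu_2^*)^2$. Hence
\[
u^2-(u-\mu_1^*)\ge(u-\tfrac12)^2+(\tfrac12-\mu_2^*)^2\ge\tfrac12(u-\mu_2^*)^2,
\]
and it remains to multiply by $p$.

If $p=q=1$, the left side minus the right side is nonpositive up to $\mu_2^*$, convex on $[\mu_2^*,1+\mu_1^*]$ and decreasing afterwards. It vanishes at $1+\mu_1^*$, by \eqref{crit}.\qed
\end{proof}

We now complete the proof of Theorem~\ref{iso}. Until its first merge across the blocks, the full run interleaves the two separate runs by decreasing level. The inter similarities are independent of the separate runs, on which we condition.

\medskip\noindent\textbf{Success above the threshold.} Let $\kappa>\kappa^*$, and choose $\eps>0$ with $\mu_k\ge\mu_k^*+2\eps$ for $k=1,2$. Suppose that the algorithm fails. Its first merge across the blocks joins some $A\in Q_1(x)$ and $B\in Q_2(x)$ at level $x=\bar\xi(A,B)$. One of the blocks is still split, so $x\ge\mu_1-\eps\ge1/4$ on the event of Proposition~\ref{run}(a). Each separate run contains fewer than $2N$ clusters in all. By \eqref{gauss}, the cases $x\ge2$ and $|A||B|\ge48$ therefore have probability $O(1/N)$.

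There remain finitely many sizes $|A|=p$, $|B|=q$, and finitely many intervals $[u,u+\eps]$ for $x$, with $u\ge\mu_1-\eps\ge\eps$. Consider the clusters of size $p$ that belong to $Q_1(x)$ for some $x$ in such an interval. They are disjoint, and each contains a cluster of $Q_1(u+\eps)$ of size at most $p$. By Proposition~\ref{run}(b) with $\delta=\eps^2/3$, w.h.p.\ their number is at most
\[
pN^{e_p(u+\eps-\mu_1)+\delta}\le pN^{e_p(u-\eps-\mu_1^*)+\delta}.
\]
The analogous bound holds in the second block. By Lemma~\ref{algebra} and \eqref{gauss}, one of the resulting pairs has $\bar\xi(A,B)\ge u$ with probability at most
\[
pq\,N^{pq(u-\eps)^2+2\delta-pqu^2}\le pq\,N^{-\eps^2/3}.
\]
Hence $\Pi_N(\kappa)\to1$.

\medskip\noindent\textbf{Failure below the threshold.} If $\kappa<\kappa^*$, then \eqref{crit} is positive and $0\le\mu_2-\mu_1\le1/4$. Take $u$ slightly below $1+\mu_1$ and put $y_k=u-\mu_k$. Then $1/\sqrt2<y_k<1$ and $y_1^2+y_2^2>u^2$. By Proposition~\ref{run}(c), the singletons of $Q_1(u)$ and $Q_2(u)$ form w.h.p.\ at least $N^{y_1^2+y_2^2-2\delta}$ inter pairs. Their similarities exceed $u$ independently, each with probability $N^{-u^2+o(1)}$. For small $\delta$, w.h.p.\ one of them does.

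A successful run would pass through $Q_1(u)\cup Q_2(u)$. At that point the blocks are still split, and all similarities between clusters of the same block are below $u$. The next merge would join the two blocks, a contradiction. Hence $\Pi_N(\kappa)\to0$.\qed

\section{Discussion}

For weak contrasts, Single and Average Linkage are minimax optimal in the HCBM, constant included, provided that they are given a suitable correlation. Kendall's tau costs a factor $4/3$ in the worst case, and Complete Linkage a further factor $16/(6+4\sqrt2)\approx1.37$. When two large blocks have unequal strengths, Average Linkage gains over Single Linkage. The stronger block loses most of its singletons early, which leaves fewer occasions for a spurious merge.

These results have limits. The least favourable models have very heavy tails and many small blocks, and particular models can be much easier. The constants of Theorem~\ref{ranks} are not tuned for practice. For fixed $\Delta$ and unknown medians, we locate the minimax threshold only between $T_Q$ and $\min\{T_K,(1+O(\Delta^{1/3}))T_Q\}$. Theorem~\ref{iso} lets $\rho\to0$ before $N\to\infty$, and covers neither Complete Linkage nor ratios $r>2$.

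\end{document}
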